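# Bayes-Optimal Algorithms for Mean-Variance Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mean-variance bandit, the player is judged by the mean and the variance of her whole reward sequence. Thompson sampling is the standard Bayesian algorithm for this problem, yet the best achievable Bayes regret has not been known. We determine it, including the leading constant. For a general class of continuous priors it equals $(\kappa B+o(1))\,n^{1/3}$, where $B$ is an explicit integral over the instances with two best arms and $\kappa$ is a universal constant given by a Brownian stopping problem. One index algorithm attains this value for all these priors without knowing the prior. Thompson sampling does not: whenever $B>0$, its Bayes regret is $\Theta(\sqrt n)$, even with the correct prior. We also prove that no horizon-free algorithm achieves $o(\sqrt n)$, so Thompson sampling has the optimal rate in its class. The results cover Gaussian and Bernoulli mean-variance bandits and extend to every smooth convex risk criterion on an exponential family.

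## 1 Introduction

A risk-averse player in a multi-armed bandit cares about how much her rewards fluctuate as well as about their average. This changes the price of exploration. In the classical problem, a nearly optimal arm is nearly free to try. Under the mean-variance criterion, alternating between two equally good arms with different means creates variance, so exploration has a cost that does not vanish with the gap.

Zhu and Tan (2020) brought priors and posterior sampling to this problem. Their work raises a basic question: what is the best that a Bayesian player can do, and does Thompson sampling achieve it? For the classical problem, Lai (1987) showed that the optimal Bayes regret is an explicit constant times $\log^2 n$. We prove the risk-averse counterpart of Lai's theorem. Both the rate and the optimal algorithm are of a different kind.

### 1.1 Related Work

Sani et al. (2012) introduced mean-variance bandits and observed that tied arms can make a confidence-bound algorithm suffer linear regret. Vakili and Zhao (2016) established the frequentist orders, $\log n$ on a fixed instance and $n^{2/3}$ in the worst case. Cassel et al. (2018) extended the model to general functionals of the empirical reward distribution. Zhu and Tan (2020) proposed the Thompson sampling algorithms MTS, VTS, MVTS and BMVTS. Chang and Tan (2022) and Chang (2026) proved that variants of Thompson sampling are asymptotically optimal on fixed instances for a regret that adds up the gaps of the arms played. Averaging the bounds of Vakili and Zhao over a smooth prior gives Bayes regret $O(\sqrt{n\log n})$. We know of no better upper bound and of no Bayesian lower bound.

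Several of our tools have close precedents.

- The cube-root scaling appears in Chernoff's (1961) sequential test for the sign of a normal mean, in which every observation has a cost.
- Komiyama et al. (2021) bound the Bayesian simple regret up to a constant factor by screening down to two arms. We use that design.
- Lemma S-3 is the prevailing-charge argument of Weber (1992) for the Gittins index, in the multi-stage form of Dumitriu et al. (2003) and Kleinberg et al. (2016).
- Our analysis of Thompson sampling exchanges the true and the sampled parameter, as do Russo and Van Roy (2014) and Sellke and Valiant (2026). The latter show that, for independent arms, Thompson sampling makes at most twice as many suboptimal pulls in expectation as any policy.

### 1.2 Contributions

- **The exact Bayes regret:** We find the optimal Bayes regret, with its constant, for any number of arms and for priors that may correlate the arms (Theorem 1). The key step is that the objective, although not additive over time, reduces asymptotically to a selection problem in which the samples of the chosen arm are refunded. That problem has an index solution.
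- **An optimal algorithm:** The Refund Index algorithm attains the constant without using the prior. Unlike a confidence width, its bonus becomes large for an arm that has been sampled often.
- **The position of Thompson sampling:** Every horizon-free algorithm has Bayes regret of order at least $\sqrt n$ at infinitely many horizons (Theorem 2). Thompson sampling has exactly this order (Theorem 3).

Section 2 sets up the model, Section 3 gives the algorithms and Section 4 states the results. Complete proofs are in the supplementary material.

## 2 Problem formulation

There are $K\ge2$ arms. Arm $i$ gives i.i.d. rewards from $\nu_{\theta_i}$, a member of a known minimal regular exponential family with sufficient statistic $\phi$. We use the mean parameter $\theta=\mathbb E\phi(X)$, which ranges over an open convex set $\Theta$, and write $\Sigma(\theta)$ for the covariance of $\phi(X)$. Bernoulli arms have $\phi(x)=x$. Gaussian arms with unknown mean and variance have $\phi(x)=(x,x^2)$.

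The vector $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ is drawn from a prior density $q$, and expectations include this draw. A policy may randomize. It pulls arm $i$ a total of $T_i$ times in $n$ rounds. It is *horizon-free* if its rule does not depend on $n$.

**Definition 1.** An arm with mean $\mu_i$ and variance $\sigma_i^2$ has mean-variance $\mathrm{MV}_i=\rho\mu_i-\sigma_i^2$, where $\rho\ge0$. If the $n$ rewards collected have empirical mean $\hat\mu_n$ and empirical variance $\hat\sigma_n^2$, the *regret* is
$$\mathcal R_n=n\Big(\max_i\mathrm{MV}_i-(\rho\hat\mu_n-\hat\sigma_n^2)\Big).$$

This is the regret of Zhu and Tan. We analyze it through a pseudo-regret that also makes sense for other risk criteria (Cassel et al., 2018).

**Definition 2.** A functional $U$ of distributions is a *smooth convex criterion* if $U(\sum_i w_i\nu_{\theta_i})$ is convex in the probability vector $w$ and twice continuously differentiable in $(w,\boldsymbol\theta)$. Put $u(\theta)=U(\nu_\theta)$, $u_i=u(\theta_i)$ and $\Delta_i=\max_ju_j-u_i$. The *pseudo-regret* and the *Bayes regret* are
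$$\widetilde{\mathcal R}_n=n\Big(\max_iu_i-U\Big(\sum_i\tfrac{T_i}{n}\nu_{\theta_i}\Big)\Big),\qquad \mathrm{BR}_n(\pi)=\mathbb E\,\widetilde{\mathcal R}_n .$$

Let $D(w)=\sum_iw_iu_i-U(\sum_iw_i\nu_{\theta_i})$. This function is concave and nonnegative, and it vanishes at the vertices $e_i$ of the simplex. Define the *mixing cost* and the *estimation variance* by
$$c_{ij}=c(\theta_i,\theta_j)=\frac{d}{dt}D\big(te_i+(1-t)e_j\big)\Big|_{t=0},\qquad v_i=v(\theta_i)=\nabla u(\theta_i)^{\top}\Sigma(\theta_i)\nabla u(\theta_i).$$
A concave function lies below its tangent plane, so for every arm $j$,
$$\widetilde{\mathcal R}_n=\sum_iT_i\Delta_i+nD(T/n)\le n\Delta_j+\sum_{i\ne j}(\Delta_i+c_{ij})T_i. \tag{1}$$

For mean-variance, write $\Gamma_{ij}=\mu_i-\mu_j$. Then $nD(T/n)=\frac1n\sum_{i<j}T_iT_j\Gamma_{ij}^2$ and $c_{ij}=\Gamma_{ij}^2$. (The pseudo-regret of Zhu and Tan counts each pair twice, which would alter the constant.) Gaussian arms have $v_i=\rho^2\sigma_i^2+2\sigma_i^4$, and Bernoulli arms have $v_i=(2p_i+\rho-1)^2p_i(1-p_i)$.

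A second example is CVaR with Gaussian arms, $U(F)=\max_z\{z-\alpha^{-1}\mathbb E_F(z-X)^+\}$ with $0<\alpha<1$. It is convex as a maximum of affine functionals, and smooth by the implicit function theorem. Here $c_{ij}>0$ exactly when the two arms have different $\alpha$-quantiles.

**Definition 3.** Let $\Theta_0=\{\theta\in\Theta:\nabla u(\theta)\neq0\}$. The prior is *admissible* in either of two cases.

- **(R)** $U$ is any smooth convex criterion, and $q$ is continuous with compact support in $\Theta_0^K$.
- **(B)** The arms are Bernoulli, $U$ is mean-variance with $\rho\in[0,1)$, and $q$ is continuous on $[0,1]^K$.

For Gaussian arms under mean-variance or CVaR, $\Theta_0=\Theta$. Case (B) includes the uniform prior. Priors are assumed admissible throughout.

**Lemma 1.** For mean-variance there is a constant $C$ such that, for every policy and all $n\ge2$,
$$\big|\mathbb E\mathcal R_n-\mathrm{BR}_n\big|\le Cn^{-1/12}(\log n)\,\big(n^{1/3}+\mathrm{BR}_n\big).$$

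Hence, for mean-variance, Theorems 1–3 also hold for the expected regret $\mathbb E\mathcal R_n$.

The constant in our main theorem is an integral over ties. On the hypersurface $\{u_i=u_j\}$ in $\Theta_0^K$, let $\lambda_{ij}$ be surface measure divided by $|\nabla(u_i-u_j)|$. Let $S_{ij}$ be the part of it on which all other arms are strictly worse. Summing over ordered pairs, put
$$B(q)=\sum_{i\ne j}\int_{S_{ij}}(v_i\,c_{ij})^{2/3}\,q\;d\lambda_{ij}. \tag{2}$$
For Gaussian mean-variance bandits, $B(q)>0$ as soon as $q$ is positive at some point of some $S_{ij}$.

## 3 Algorithms

### 3.1 A stopping problem with a refund

Fix an integer $m\ge1$ and put $N=m^2$. Let $W$ be a standard Brownian motion. An arm of unknown value $x$ is compared with a known value $0$. At look $k\le N$ we see the running average $Y_k=x+\frac mkW_{k/m}$.

A possibly randomized stopping rule $\tau\in\{1,\dots,N,\infty\}$ abandons the arm at look $\tau$, or keeps it if $\tau=\infty$. Sampling is charged only if the arm is abandoned. With $x^{\pm}=\max(\pm x,0)$, define
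$$\kappa_m=\inf_\tau\int_{\mathbb R}\mathbb E_x\Big[\Big(\frac{\tau-1}{m}+x^+\Big)\mathbb 1\{\tau<\infty\}+x^-\mathbb 1\{\tau=\infty\}\Big]dx. \tag{3}$$
Let $G$ be standard normal. Starting from $\bar V_N=0$, compute
$$V_k(y)=\min\Big\{y+\tfrac{k-1}m,\ \bar V_k(y)\Big\},\qquad \bar V_k(y)=\mathbb E\,V_{k+1}\Big(y+\sqrt{\tfrac{m}{k(k+1)}}\,G\Big),$$
and put $b_k=-\max\{y:\ y+\frac{k-1}{m}\le\bar V_k(y)\}$.

**Lemma 2.** We have $\frac{k-1}m\le b_k\le2m^2$. With $M_k=\min_{l\le k}\big(\frac mlW_{l/m}+b_l\big)$ and $Z=M_N$,
$$\kappa_m=\mathbb E\Big[\frac{Z^2}2+\frac1m\sum_{k<N}(M_k-Z)\Big]. \tag{4}$$
The sequence $(\kappa_m)$ is bounded away from $0$ and $\infty$.

### 3.2 The Refund Index algorithm

The algorithm screens the arms until at most two remain, and then races these two. To *commit* is to play one arm in all remaining rounds. Play ends at round $n$ in any case.

> **Algorithm 1: Refund Index (RI)**
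>
> **Input:** horizon $n$. Set $L=\log n$, $\eta=1/L$, $m=\lceil L^6\rceil$, $N=m^2$, $s_0=n^{2/3}/L^6$.
>
> *Screening*
>
> 1. In sweep $s=1,2,\dots$, pull each arm once. Let $\hat\theta_{i,s}$ be the average of $\phi$ over the $s$ rewards of arm $i$, and let $\mathcal A_s=\{i:u(\hat\theta_{i,s})\ge\max_ju(\hat\theta_{j,s})-2L/\sqrt s\}$.
> 2. Stop at the first $s\ge L^4$ at which (a) $|\mathcal A_s|=1$, or (b) $|\mathcal A_s|=2$ and $s\ge s_0$, or (c) $s\ge n^{2/3}$. Unless $|\mathcal A_s|=2$, commit to an arm of $\mathcal A_s$.
>
> *Race*
>
> 3. Freeze $\tilde\theta_i=\hat\theta_{i,s}$. For each remaining arm $i$, with rival $j$, set
> $$\tilde v_i=v(\tilde\theta_i)+\eta,\quad \tilde c_i=c(\tilde\theta_i,\tilde\theta_j)+\eta,\quad\tilde\varepsilon_i=(\tilde v_i\tilde c_i/n)^{1/3},\quad \ell_i=\lceil\tilde v_i/(m\tilde\varepsilon_i^2)\rceil .$$
> 4. A *batch* of arm $i$ is $\ell_i$ new pulls. Each reward $X$ in it gets the score $u(\tilde\theta_i)+\nabla u(\tilde\theta_i)^\top(\phi(X)-\tilde\theta_i)$ plus independent $\mathcal N(0,\eta)$ noise. After $k$ batches, the index of arm $i$ is
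> $$I_{i,k}=(\text{average score})+\tilde\varepsilon_i\,b_k.$$
> 5. Give each arm one batch. Then repeatedly select the arm with the larger current index. If it has had $N$ batches, commit to it. Otherwise give it one more batch.

For mean-variance, $u$, $v$ and $c$ are polynomials and are defined at every empirical parameter. For other criteria, any convention may be used when an estimate falls outside $\Theta$.

### 3.3 Thompson sampling

In each round, Thompson sampling (TS) draws $\boldsymbol\theta'$ from the posterior under $q$ and plays $\arg\max_iu(\theta_i')$. In case (B) with the uniform prior, this is the algorithm BMVTS of Zhu and Tan.

## 4 Regret analysis

### 4.1 The optimal Bayes regret

**Theorem 1.** The limit $\kappa=\lim_m\kappa_m$ exists and lies in $(0,\infty)$. For every admissible prior,
$$\lim_{n\to\infty}\frac{\inf_\pi\mathrm{BR}_n(\pi)}{n^{1/3}}=\lim_{n\to\infty}\frac{\mathrm{BR}_n(\mathrm{RI})}{n^{1/3}}=\kappa\,B(q).$$
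The infimum is over all policies, including those that know both $n$ and $q$.

**Remark 1 (The constant).** The number $\kappa$ does not depend on the family, the criterion, the prior or $K$. Each of two tied arms contributes its own term $(v_ic_{ij})^{2/3}$, as though it were being tested against a rival of known value.

### 4.2 Horizon-free algorithms and Thompson sampling

**Theorem 2.** If $B(q)>0$, there is $c_0>0$ such that every horizon-free policy satisfies
$$\limsup_{n\to\infty}\frac{\mathrm{BR}_n(\pi)}{\sqrt n}\ge c_0 .$$

**Theorem 3.** For every admissible prior, $\mathrm{BR}_n(\mathrm{TS})=O(\sqrt n)$. If $B(q)>0$, then $\mathrm{BR}_n(\mathrm{TS})=\Theta(\sqrt n)$.

**Remark 2 (Existing algorithms).** Theorem 2 applies to all four algorithms of Zhu and Tan, and to posterior sampling with any fixed prior. Each is worse than RI by a factor of order at least $n^{1/6}$ at infinitely many horizons.

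**Remark 3 (Bernoulli bandits).** Take the uniform prior and $\rho\in[0,1)$. Zhu and Tan point out that $p$ and $1-\rho-p$ have the same mean-variance. These mirror pairs are the only ties that contribute to (2). At such a pair the tie measure is $dp/|2p+\rho-1|$, and each other arm is worse with probability $|2p+\rho-1|$. Hence
$$\inf_\pi\mathbb E\mathcal R_n\sim\kappa\,n^{1/3}\,K(K-1)\int_0^{1-\rho}|2p+\rho-1|^{K-1/3}\big(p(1-p)\big)^{2/3}dp,$$
whereas BMVTS has $\mathbb E\mathcal R_n=\Theta(\sqrt n)$.

### 4.3 Proof sketch of Theorem 1

The regret comes from instances whose two best arms differ by about $n^{-1/3}$. On them, a good policy plays one arm $J$ almost always and the other arm $J'$ about $n^{2/3}$ times. Its regret is then close to $n\Delta_J+c_{J'J}T_{J'}$. Only the discarded arm is paid for.

For the lower bound, we charge for every sample and return the winner's charges at the end. This attaches to each arm a random value $\Lambda_i$, depending on that arm alone, such that no policy earns more than $\mathbb E\max(\Lambda_1,\Lambda_2)$. Replacing $u_i$ by $\Lambda_i$ one arm at a time writes the loss as a sum of two one-armed losses. Each of these is asymptotically at least the value of (3).

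For the upper bound, the race is won by the arm whose index has the larger minimum. The two minima have independent errors, so their contributions add after integration over the gap. Formula (4) identifies each contribution with $\kappa_m$.

## 5 Conclusion

When ties carry a mixing cost, risk aversion raises the optimal Bayes regret from order $\log^2n$ to $\kappa B\,n^{1/3}$. Without the horizon the best order is $\sqrt n$, and Thompson sampling attains it.

The results are asymptotic, and the logarithmic tuning of RI was chosen for the proof rather than for moderate horizons. We have no closed form for $\kappa$. Our upper bounds do not cover priors with unbounded support, such as the Normal-Gamma prior. The best constant for horizon-free policies also remains open.

---

# Supplementary Material

## S-1 Preliminaries and proof of Lemma 1

### S-1.1 Notation and two lemmas

Constants $C$ may change from line to line and depend only on the family, $U$, $K$ and $q$. The symbol $\tilde O$ hides such constants and powers of $\log n$. All parameters lie in a compact set on which $u$, $\nabla u$, $v$ and $c$ are bounded and Lipschitz, and on which $\phi(X)$ is uniformly sub-exponential. We regard each arm's reward sequence as drawn in advance. The gaps of the second and third best arms are $\Delta_{(2)}$ and $\Delta_{(3)}$, with $\Delta_{(3)}=\infty$ if $K=2$.

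Put $y=u_1-u_2$. Near a compact part of $\{y=0\}\cap\Theta_0^K$, the flow of $\nabla y/|\nabla y|^2$ identifies $\boldsymbol\theta$ with a pair $(\boldsymbol\theta^0,y)$, where the *foot* $\boldsymbol\theta^0$ lies on the hypersurface. Uniformly as $y\to0$,
$$|\boldsymbol\theta-\boldsymbol\theta^0|\le C|y|,\qquad d\boldsymbol\theta=(1+o(1))\,dy\,d\lambda_{12}(\boldsymbol\theta^0). \tag{S-1}$$
In case (B) we write $z_i=p_i-(1-\rho)/2$, so that $u_i-u_j=z_i^2-z_j^2$.

**Lemma S-1.** For $x>0$ and $i\ne j$,
$$\mathbb P(|u_i-u_j|\le x)\le Cx\log(2+1/x),\qquad\mathbb P(\Delta_{(3)}\le x)\le Cx^{3/2},\qquad\mathbb E\big[c_{ij}\mathbb 1\{|u_i-u_j|\le x\}\big]\le Cx .$$

*Proof.* In case (R), $(u_1,\dots,u_K)$ has a bounded density with bounded support, which gives all three bounds.

In case (B), for fixed $z_j$ the set $\{z_i:|z_i^2-z_j^2|\le x\}$ has length at most $C\min(\sqrt x,x/|z_j|)$. Integrating this length, and then its square, gives the first two bounds. For the third, use $c_{ij}=\Gamma_{ij}^2$ and $u_i-u_j=\Gamma_{ij}(z_i+z_j)$, and integrate over $z_i+z_j$ first. ∎

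A *costly tie* is a point of some $S_{ij}$ at which $c_{ij}>0$. By concavity, this holds exactly when $D>0$ on the open edge from $e_i$ to $e_j$, so $c_{ji}>0$ as well. A superscript $0$ denotes evaluation at $\boldsymbol\theta^0$.

**Lemma S-2.** Let $\boldsymbol\theta^0\in S_{12}$ be a costly tie and let $\beta\in(0,1)$. Let $J$ be the more often pulled of arms 1 and 2 (arm 1 if the counts are equal), and let $J'$ be the other. There are a neighborhood $Q$ of $\boldsymbol\theta^0$ and $\gamma>0$ such that, on $Q$, the best arm is 1 or 2 and:

(a) if $T_J\le(1-\beta)n$, then $\widetilde{\mathcal R}_n\ge\gamma n$;

(b) always, $\widetilde{\mathcal R}_n\ge(1-\beta)\big[n\Delta_J+c^0_{J'J}\min(T_{J'},\gamma n)\big]$.

*Proof.* Put $w=T/n$. If $w_J\ge1-\alpha$, a Taylor expansion of $D$ at $e_J$ gives
$$\widetilde{\mathcal R}_n/n\ge w_J\Delta_J+\sum_{k\ne J}w_k(\Delta_k+c_{kJ}-C\alpha).$$
Choose $\alpha\le\beta$ and $Q$ so small that $\Delta_k\ge C\alpha$ for $k\ge3$ and $c_{J'J}-C\alpha\ge(1-\beta)c^0_{J'J}$. This gives (b) when $w_J\ge1-\alpha$.

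At $\boldsymbol\theta^0$, the continuous function $\sum_kw_k\Delta_k+D(w)$ vanishes only at $e_1$ and $e_2$. After shrinking $Q$, it is therefore at least some $\gamma_1>0$ whenever $w_1,w_2\le1-\alpha$. This gives (a). Shrink $Q$ again so that $\Delta_1,\Delta_2\le\gamma_1/2$, and take $\gamma\le\gamma_1$ with $\gamma\max(c_{12}^0,c_{21}^0)\le\gamma_1/2$. Then (b) holds in the remaining case too. ∎

### S-1.2 Proof of Lemma 1

Let $X_t$ be the reward in round $t$, and let $\mu^*$ be the mean of the best arm. Put $\bar\mu=\sum_iT_i\mu_i/n$ and $\xi=\sum_tX_t-n\bar\mu$. Given $\boldsymbol\theta$, $\xi$ is a sum of martingale differences. Thus $\mathbb E[\mu^*\xi]=0$, and $\mathbb E\xi^4\le Cn^2$ by Burkholder's inequality.

Since $n(\rho\hat\mu_n-\hat\sigma_n^2)=\sum_t(\rho X_t-X_t^2)+n(\bar\mu+\xi/n)^2$, we have
$$\mathrm{BR}_n-\mathbb E\mathcal R_n=2\,\mathbb E[(\bar\mu-\mu^*)\xi]+\mathbb E\xi^2/n .$$
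Put $b=\max(1,\mathrm{BR}_n)$ and $x=\sqrt{b/n}$. The number of suboptimal pulls is at most $\widetilde{\mathcal R}_n/\Delta_{(2)}$. By Lemma S-1,
$$\mathbb E|\bar\mu-\mu^*|\le C\big(\mathbb P(\Delta_{(2)}\le x)+b/(nx)\big)\le C\sqrt{b/n}\,\log n .$$
As $\bar\mu-\mu^*$ is bounded, Hölder's inequality with exponents $4/3$ and $4$ gives $|\mathrm{BR}_n-\mathbb E\mathcal R_n|\le Cn^{1/8}b^{3/8}\log n$. Finally,
$$n^{1/8}b^{3/8}=n^{-1/12}(n^{1/3})^{5/8}b^{3/8}\le n^{-1/12}(n^{1/3}+b).\qquad∎$$

## S-2 Proof of Lemma 2

**The optimal rule.** Give $x$ Lebesgue measure. Then $Y_1$ also has Lebesgue measure. Given $Y_1,\dots,Y_k$, we have $x\sim\mathcal N(Y_k,m/k)$ and $Y_{k+1}\sim\mathcal N\big(Y_k,\frac m{k(k+1)}\big)$. The loss in (3) is nonnegative and equals
$$x^-+\Big(\frac{\tau-1}m+x\Big)\mathbb 1\{\tau<\infty\}.$$
Conditionally on $Y_1$, minimizing its expectation is a finite stopping problem. Its value functions are the $V_k$.

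Each $\bar V_k$ is 1-Lipschitz, so $y+\frac{k-1}m-\bar V_k(y)$ is continuous and nondecreasing. The optimal rule therefore stops at the first $k$ with $Y_k\le-b_k$.

**Bounds on $b_k$.** Since $\bar V_k\le0$, we have $b_k\ge(k-1)/m$. For the upper bound, let $a=-y-k/m>0$. Continuing cannot be better than learning $x$ before look $k+1$. Using $(g-a)^+\le g^2/(4a)$, we get
$$\bar V_k(y)\ge\mathbb E\min\big(\sqrt{m/k}\,G-a,\,0\big)\ge-a-\frac m{4a}.$$
Stopping gives $-a-1/m$, which is optimal once $a\ge m^2/4$. Hence $b_k\le m^2/4+m\le2m^2$.

**Formula (4).** For the threshold rule and $k\le N$, we have $\tau>k$ exactly when $x>-M_k$. The terms in $x^+$ and $x^-$ therefore integrate to $Z^2/2$. Also
$$(\tau-1)\mathbb 1\{\tau<\infty\}=\sum_{k<N}\mathbb 1\{-M_k<x\le-Z\}.$$
Integrating over $x$ proves (4).

**Bounds on $\kappa_m$.** The same calculation with any other boundary bounds $\kappa_m$ from above. Take the boundary $(k/m)^{-3/4}$ for $k\le m$ and $+\infty$ afterwards. The variable $A=\sup_{t\le1}|W_t|/t^{3/8}$ has all moments. For this boundary $-A^6\le Z\le A+1$ and $\frac1m\sum_{k\le m}M_k\le4(A+1)$, while $M_k=Z$ for $k\ge m$. So $\sup_m\kappa_m<\infty$.

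For $x\in[\frac12,1]$, the expected losses at $x$ and $-x$ add up to at least $\frac12[\mathbb P_x(\tau\le m)+\mathbb P_{-x}(\tau>m)]$. The event $\{\tau\le m\}$ uses only one unit of Brownian time, so this is at least $\Phi(-1)$, where $\Phi$ is the normal distribution function. Thus $\kappa_m\ge\Phi(-1)/2$. ∎

## S-3 Proof of Theorem 1

### S-3.1 Two lemmas on a single arm

Fix $m$ so large that $\kappa_m^-:=\kappa_m-\frac1{2m}>0$. Let $\mathcal F_1\subset\dots\subset\mathcal F_{N+1}$ be a filtration, let $u$ be a bounded $\mathcal F_{N+1}$-measurable variable, and let $h>0$. For a stopping time $\tau\in\{1,\dots,N+1,\infty\}$, define the payoff
$$\Pi(\tau)=u\,\mathbb 1\{\tau=\infty\}-h(\tau-1)\mathbb 1\{\tau<\infty\}.$$

**Lemma S-3.** There is a bounded $\mathcal F_{N+1}$-measurable $\Lambda$ with $\mathbb E|\Lambda-u|\le2Nh$ such that
$$\mathbb E\,\Pi(\tau)\le\mathbb E[\Lambda\mathbb 1\{\tau=\infty\}]\quad\text{for every }\tau.$$
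For each $a\in\mathbb R$, equality holds for some $\tau_a$ with $\{\tau_a=\infty\}=\{\Lambda>a\}$.

*Proof.* Put $\Lambda_{N+1}=g_{N+1}=u+Nh$. For $k=N,\dots,1$, let $g_k$ be the unique $\mathcal F_k$-measurable solution of $\mathbb E[(\Lambda_{k+1}-g_k)^+\mid\mathcal F_k]=h$, and put $\Lambda_k=\min(\Lambda_{k+1},g_k)$. Then
$$\Lambda:=\Lambda_1=\min_kg_k=u+Nh-\sum_{k\le N}(\Lambda_{k+1}-g_k)^+ .$$
The sum has expectation $Nh$, which gives the bound on $\mathbb E|\Lambda-u|$.

Next, $\Pi(\tau)=(u+Nh)\mathbb 1\{\tau=\infty\}-h\sum_{k\le N}\mathbb 1\{\tau>k\}$ and $\{\tau>k\}\in\mathcal F_k$. Hence
$$\mathbb E\,\Pi(\tau)=\mathbb E[\Lambda\mathbb 1\{\tau=\infty\}]-\sum_{k\le N}\mathbb E\big[(\Lambda_{k+1}-g_k)^+\mathbb 1\{k<\tau<\infty\}\big].$$
Take $\tau_a=\inf\{k:g_k\le a\}$. On $\{k<\tau_a<\infty\}$ we have $\Lambda_{k+1}\le a<g_k$, so the last sum vanishes. ∎

Define $r(a)=\mathbb E\max(u,a)-\mathbb E\max(\Lambda,a)$. By the equality case,
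$$r(a)=\mathbb E\Big[\big(h(\tau_a-1)+(u-a)^+\big)\mathbb 1\{\tau_a<\infty\}+(u-a)^-\mathbb 1\{\tau_a=\infty\}\Big]\ge0. \tag{S-2}$$

We apply this to an arm whose parameter lies on a fixed open segment, along which $u(\theta)$ has positive derivative. Use $u$ as the parameter. Suppose that its Fisher information is at most $1/\underline v$, and that its prior density $f$ is continuous with compact support inside the segment.

For $\varepsilon>0$, put $h=\varepsilon/m$ and $\ell=\lceil\underline v/(m\varepsilon^2)\rceil$. For $k\le N$, let $\mathcal F_k$ be generated by the first $k\ell$ rewards. Let $\mathcal F_{N+1}$ be generated by $u$ and all the rewards.

**Lemma S-4.** If $\varepsilon\to0$ and $a_\varepsilon\to a$ along a sequence, then $\liminf\varepsilon^{-2}r(a_\varepsilon)\ge f(a)\kappa_m^-$.

*Proof.* We may assume $f(a)>0$, and we pass to a subsequence that attains the lower limit. Put $\tau_\varepsilon=\min(\tau_{a_\varepsilon},N+1)$. Let $\varphi_k(x)=\frac{k-1}m+x^+$ for $k\le N$, and let $\varphi_{N+1}(x)=\min(m+x^+,x^-)$. Substituting $u=a_\varepsilon+\varepsilon x$ in (S-2) gives
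$$\varepsilon^{-2}r(a_\varepsilon)\ge\int f(a_\varepsilon+\varepsilon x)\,\mathbb E_{a_\varepsilon+\varepsilon x}[\varphi_{\tau_\varepsilon}(x)]\,dx .$$

We now use Le Cam's standard limiting argument. Under $\mathbb P_{a_\varepsilon}$, the log-likelihood ratio of $a_\varepsilon+\varepsilon x$ to $a_\varepsilon$ on the $k$th block of $\ell$ rewards is
$$x\sqrt{\iota/m}\;\xi_{\varepsilon,k}-\frac{\iota x^2}{2m}+o_P(1).$$
Here $\iota\in(0,1]$ is $\underline v$ times the Fisher information at $a$. The normalized likelihood scores $\xi_{\varepsilon,k}$ do not depend on $x$, and they converge in law to independent standard normals.

Along a further subsequence, $(\xi_\varepsilon,\tau_\varepsilon)$ converges in law to some $(\xi,\tau)$. Independence survives weak limits, so $(\xi_1,\dots,\xi_k,\mathbb 1\{\tau=k\})$ is independent of $(\xi_l)_{l>k}$. The conditional law of $\tau$ given $\xi$ is therefore a randomized stopping rule.

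Fatou's lemma, applied to the likelihood ratios, gives $\liminf\mathbb P_{a_\varepsilon+\varepsilon x}(\tau_\varepsilon=k)\ge\mathbb P_x(\tau=k)$, where $\xi_k\sim\mathcal N(x\sqrt{\iota/m},1)$ under $\mathbb P_x$. A second application gives
$$\liminf\varepsilon^{-2}r(a_\varepsilon)\ge f(a)\int\mathbb E_x\varphi_\tau(x)\,dx .$$

Since $\iota\le1$, the $\xi_k$ can be simulated from the observations in (3) by adding independent noise. Run $\tau$ in that problem. If it has not stopped by look $N$, abandon the arm there exactly when $Y_N<-m$. The resulting loss exceeds $\varphi_\tau(x)$ by at most $|x+m|$, and only when $Y_N+m$ and $x+m$ have opposite signs. Therefore
$$\kappa_m\le\int\mathbb E_x\varphi_\tau(x)\,dx+\int|z|\,\Phi(-|z|\sqrt m)\,dz=\int\mathbb E_x\varphi_\tau(x)\,dx+\frac1{2m}.\qquad∎$$

### S-3.2 The lower bound

Keep $m$ fixed, and fix $\beta\in(0,1)$.

**Step 1: a local product prior.** Let $\boldsymbol\theta^0\in S_{12}$ be a costly tie. For $i=1,2$, consider the lines parallel to $\Sigma(\theta_i^0)\nabla u(\theta_i^0)$. The Fisher information matrix of the mean parameter is $\Sigma^{-1}$. So at $\theta_i^0$, the information about $u$ along such a line is $1/v_i^0$.

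Choose $Q$ in Lemma S-2 to be a product of small balls with the following two properties.

- Along all these lines, $u$ has positive derivative and information at most $1/\underline v_i$, where $\underline v_i=(1-\beta)v_i^0$.
- For $\{i,j\}=\{1,2\}$, we have $(v_i^0c_{ij}^0)^{2/3}\ge(1-\beta)(v_ic_{ij})^{2/3}$ on $Q$.

Let the prior be a product $\chi$ of continuous densities, with compact support in $Q$. Condition on the two lines that contain $\theta_1$ and $\theta_2$, and on $\theta_3,\dots,\theta_K$. Then $u_1$ and $u_2$ are independent, with continuous densities $f_1$ and $f_2$. Apply Section S-3.1 to arm $i$ with $\varepsilon_i=(\underline v_ic^0_{ij}/n)^{1/3}$. This defines $h_i,\ell_i,\Pi_i,\Lambda_i$ and $r_i$, and it gives $nh_i\le c_{ij}^0\ell_i$.

**Step 2: reduction to two one-armed problems.** Given any policy, put
$$\tau_J=\infty,\qquad\tau_{J'}=\min\big\{N+1,\ \max(1,\lceil T_{J'}/\ell_{J'}\rceil)\big\}.$$
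Fix the policy's random seed and the reward sequences of all arms other than $i$. For $k\le N$, the event $\{\tau_i\le k\}=\{J\ne i,\ T_i\le k\ell_i\}$ is then determined by the first $k\ell_i$ rewards of arm $i$. So $\tau_i$ is a stopping time. The variables we fixed are independent of arm $i$, so Lemma S-3 gives $\mathbb E\Pi_i(\tau_i)\le\mathbb E[\Lambda_i\mathbb 1\{J=i\}]$.

For large $n$ we have $N\ell_i\le\gamma n$. Lemma S-2(b) and the independence of the two arms now yield
$$\begin{aligned}\frac{\mathbb E\widetilde{\mathcal R}_n}{(1-\beta)n}&\ge\mathbb E\big[\max(u_1,u_2)-\Pi_1(\tau_1)-\Pi_2(\tau_2)\big]\\&\ge\mathbb E\max(u_1,u_2)-\mathbb E\max(\Lambda_1,\Lambda_2)\\&=\mathbb E\,r_2(u_1)+\mathbb E\,r_1(\Lambda_2).\end{aligned}$$
The last line follows by adding and subtracting $\mathbb E\max(u_1,\Lambda_2)$.

We have $\mathbb E|\Lambda_2-u_2|\le2Nh_2\to0$. So every subsequence has a further one along which $\Lambda_2\to u_2$ almost surely. By Lemma S-4 and Fatou's lemma,
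$$\liminf_n\frac{\mathbb E\widetilde{\mathcal R}_n}{n^{1/3}}\ge(1-\beta)\kappa_m^-\Big[(\underline v_1c^0_{12})^{2/3}+(\underline v_2c^0_{21})^{2/3}\Big]\int f_1f_2 .$$
Now average over the conditioning, again with Fatou's lemma. The average of $\int f_1f_2$ is the value at $0$ of the continuous density of $u_1-u_2$. By (S-1), this value is $\int\chi\,d\lambda_{12}$. Hence, under $\chi$,
$$\liminf_nn^{-1/3}\inf_\pi\mathrm{BR}_n(\pi)\ge(1-\beta)^3\kappa_m^-B(\chi). \tag{S-3}$$

**Step 3: general priors.** Regard the left side of (S-3) as a function of an unnormalized prior. It is positively homogeneous, monotone and superadditive, while $B$ is linear.

Choose a compact set $S'$ of costly ties that carries all but $\beta$ of $B(q)$. Take a continuous partition of unity on $\Theta$, and form its $K$-fold products $\chi_l$. If the mesh is small, each $\chi_l$ whose support meets $S'$ is supported in a neighborhood from Step 1, for the appropriate pair of arms. Summing over these $l$,
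$$q\ge q':=\sum_l\Big(\min_{\operatorname{supp}\chi_l}q\Big)\chi_l .$$
By uniform continuity, $B(q')\ge B(q)-2\beta$ for a small enough mesh. Apply (S-3) to each term and let $\beta\to0$. For every large $m$, we obtain
$$\liminf_nn^{-1/3}\inf_\pi\mathrm{BR}_n(\pi)\ge\Big(\kappa_m-\frac1{2m}\Big)B(q). \tag{S-4}$$

### S-3.3 The upper bound

From now on $m=\lceil L^6\rceil$ and $n$ is large.

**Screening.** Let $\mathcal G$ be the event that $|\hat\theta_{i,s}-\theta_i|\le L^{3/4}/\sqrt s$ for all arms and all completed sweeps $s\ge L^4$. Bernstein's inequality gives $\mathbb P(\mathcal G^c)\le Cne^{-L^{3/2}/C}$. So $\mathcal G^c$ contributes $o(1)$ to the regret.

On $\mathcal G$ we have $|u(\hat\theta_{i,s})-u_i|\le L/\sqrt s$. Thus $\mathcal A_s$ contains the best arm, and all its members have gap at most $4L/\sqrt s$. By Lemma S-1, the expected number of sweeps on $\mathcal G$ is at most
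$$L^4+2+\sum_{s<s_0}\mathbb P\Big(\Delta_{(2)}\le\tfrac{4L}{\sqrt s}\Big)+\sum_{s\le n}\mathbb P\Big(\Delta_{(3)}\le\tfrac{4L}{\sqrt s}\Big)\le CL^2\sqrt{s_0}+\tilde O(n^{1/4})=o(n^{1/3}).$$

Let $J$ now denote the arm to which RI commits. If the horizon interrupts the race, continue the race fictitiously, which can only increase the counts. Apply (1) with $j=J$.

- The screening pulls contribute $o(n^{1/3})$.
- If screening ends with one arm, then $\Delta_J=0$.
- If it ends with three or more, then $\Delta_J$ and $\Delta_{(3)}$ are at most $4Ln^{-1/3}$. This case contributes $\tilde O(n^{2/3}\cdot n^{-1/2})=o(n^{1/3})$.

**The race.** Suppose that arms 1 and 2 race. On $\mathcal G$, one of them is best, and $y=u_1-u_2$ satisfies $|y|\le\omega:=4L^4n^{-1/3}$. Moreover $|\tilde\theta_i-\theta_i|\le\omega$. With $J'$ the loser, it remains to bound
$$\mathcal L=n\Delta_J+(\Delta_{J'}+c_{J'J})\cdot(\text{pulls of }J'\text{ in the race}).$$
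This quantity is always $\tilde O(n^{2/3})$.

**Lemma S-5.** Let $\boldsymbol\theta^0$ be any parameter within $n^{-1/8}$ of $\boldsymbol\theta$, and put $\varepsilon_i=\big((v_i^0+\eta)(c_{ij}^0+\eta)/n\big)^{1/3}$ for $\{i,j\}=\{1,2\}$. Condition on $\boldsymbol\theta$ and on screening data as above. Then
$$\mathbb E\mathcal L\le(1+o(1))\,n\,\psi(y)+Cn^{2/3}/m,\qquad\int_{\mathbb R}\psi\le(\kappa_m+o(1))(\varepsilon_1^2+\varepsilon_2^2),$$
where the function $\psi\ge0$ depends only on $n,\varepsilon_1,\varepsilon_2$. The error terms are uniform.

*Proof.* The scores of arm $i$ are i.i.d. They have mean $u_i+\tilde O(n^{-2/3})$, variance $\tilde v_i(1+\tilde O(n^{-1/3}))$ and bounded third absolute moment. Also $\tilde v_i\ge\eta$, $1/\ell_i=\tilde O(n^{-2/3})$ and $\tilde\varepsilon_i=\varepsilon_i(1+\tilde O(n^{-1/8}))$.

We use the mean central limit theorem (Goldstein, 2010). A standardized sum of $\ell$ i.i.d. variables, with variance $\varsigma^2$ and third absolute central moment $\mu_3$, can be coupled with a standard normal at $L^1$ distance at most $\mu_3/(\varsigma^3\sqrt\ell)$. Apply this independently to each of the $2N$ possible batches. Since $N$ and the $b_k$ are $\tilde O(1)$, we obtain independent Brownian motions $W^1,W^2$ with
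$$\mathbb E\max_{i,k}\Big|I_{i,k}-u_i-\varepsilon_i\Big(\frac mkW^i_{k/m}+b_k\Big)\Big|=\tilde O(n^{-1/3-1/8}).$$
Put $\delta=n^{-1/3-1/20}$. The maximum exceeds $\delta$ with probability $\tilde O(n^{-3/40})$. That event contributes at most $n^{2/3}/m$ to $\mathbb E\mathcal L$, and we work on its complement.

Each index of the winner was selected at some time, so $\min_lI_{J,l}\ge\min_lI_{J',l}$, with both minima over $l\le N$. The loser receives batch $k+1$ only if its first $k$ indices were all selected, which forces $\min_{l\le k}I_{J',l}\ge\min_lI_{J,l}$.

Define $M_{i,k}$ and $Z_i$ from $W^i$ as in Lemma 2, and put $H=\varepsilon_2Z_2-\varepsilon_1Z_1$. The two inequalities have the following consequences.

- The worse arm wins only if $y\in\mathcal I_0:=(0,H+2\delta]\cup[H-2\delta,0)$, where an interval with reversed endpoints is empty.
- Arm 1 loses and receives batch $k+1$ only if $y\in\mathcal I_{1,k}:=[H-\varepsilon_1(M_{1,k}-Z_1)-2\delta,\ H+2\delta]$.
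- Arm 2 loses and receives batch $k+1$ only if $y\in\mathcal I_{2,k}:=[H-2\delta,\ H+\varepsilon_2(M_{2,k}-Z_2)+2\delta]$.

Since $\Delta_i+c_{ij}\le\tilde c_i$, each batch of a losing arm $i$ costs at most $\tilde c_i\ell_i=(1+o(1))n\varepsilon_i/m$. Its first batch therefore costs at most $Cn^{2/3}/m$. The first claim follows with
$$\psi(y)=\mathbb E\Big[|y|\mathbb 1\{y\in\mathcal I_0\}+\sum_{i=1}^2\frac{\varepsilon_i}m\sum_{k<N}\mathbb 1\{y\in\mathcal I_{i,k}\}\Big].$$
Integrating over $y$,
$$\int\psi\le\frac{\mathbb EH^2}2+\frac{\varepsilon_1^2+\varepsilon_2^2}m\sum_{k<N}\mathbb E(M_k-Z)+\tilde O(n^{-2/3-1/20}).$$
As $Z_1$ and $Z_2$ are i.i.d.,
$$\mathbb EH^2=(\varepsilon_1^2+\varepsilon_2^2)\mathbb EZ^2-2\varepsilon_1\varepsilon_2(\mathbb EZ)^2\le(\varepsilon_1^2+\varepsilon_2^2)\mathbb EZ^2 .$$
Formula (4) and the bound $\varepsilon_i^2\ge\eta^{4/3}n^{-2/3}$ give the second claim. ∎

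**Integration over the prior.** By Lemma S-1, $\mathbb P(|y|\le\omega)\le CL^5n^{-1/3}$. The term $Cn^{2/3}/m$ thus contributes $O(n^{1/3}/L)$.

*Case (R).* Take $\boldsymbol\theta^0$ to be the foot in (S-1), and integrate over $y$ first. Up to $o(n^{1/3})$, the pair $\{1,2\}$ contributes at most
$$(\kappa_m+o(1))\,n^{1/3}\int\sum_{(i,j)=(1,2),(2,1)}\big((v_i+\eta)(c_{ij}+\eta)\big)^{2/3}\,(q+o(1))\;d\lambda_{12}. \tag{S-5}$$
The integral runs over feet in a fixed compact set that satisfy $u_k\le u_1+C\omega$ for all $k$. Triple ties are $\lambda_{12}$-null, because the level sets of $u$ in $\Theta_0$ are Lebesgue-null. By dominated convergence, the integral tends to the sum of the $(1,2)$ and $(2,1)$ terms of $B(q)$.

*Case (B).* The region $|z_1|,|z_2|\le n^{-1/5}$ contributes $\tilde O(n^{2/3-2/5})=o(n^{1/3})$. Elsewhere, define the foot by moving whichever of $z_1,z_2$ is larger in absolute value towards $0$, until $|z_1|=|z_2|$. This moves $\boldsymbol\theta$ by at most $\sqrt\omega\le n^{-1/8}$.

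The foot lies on one of the hyperplanes $z_1=\pm z_2$, where $d\lambda_{12}=dz_2\cdots dz_K/(2|z_2|)$. Changing the moved coordinate to $y$ gives (S-5) with $\lambda_{12}$ replaced by
$$\frac{dz_2\cdots dz_K}{2\max(|z_2|,n^{-1/5})}.$$
On these hyperplanes $v_i,c_{ij}\le4z_2^2$, so the integrand is at most $C(|z_2|^{8/3}+\eta^{4/3})$. The first term is $\lambda_{12}$-integrable. The second has integral $O(\eta^{4/3}L)=o(1)$ against the displayed measure. The integral therefore has the same limit as in case (R).

Summing over pairs, in both cases,
$$n^{-1/3}\,\mathrm{BR}_n(\mathrm{RI})\le\kappa_{\lceil L^6\rceil}B(q)+o(1). \tag{S-6}$$

### S-3.4 Combining the bounds

Apply (S-4) and (S-6) to any one model with $B(q)>0$, such as that of Remark 3. As $n$ grows, $\lceil L^6\rceil$ takes every large integer value. It follows that $\liminf_m\kappa_m\ge\limsup_m\kappa_m$. So $\kappa$ exists, and it lies in $(0,\infty)$ by Lemma 2. Theorem 1 now follows from (S-4) and (S-6) for every admissible prior. ∎

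## S-4 Proof of Theorem 2

Since $B(q)>0$, there is a costly tie $\boldsymbol\theta^0$ with $q(\boldsymbol\theta^0)>0$, say in $S_{12}$. Take $Q$ and $\gamma$ from Lemma S-2 with $\beta=1/5$. Let $J_n$ be the arm $J$ of that lemma after $n$ rounds, and let $i^*$ be the best arm.

**The leading arm is often wrong.** Pair the points with coordinates $y$ and $-y$ in (S-1), for $0<y<n^{-1/2}$ and feet near $\boldsymbol\theta^0$. The two points have different best arms and are $O(n^{-1/2})$ apart. So the laws of the first $n$ rounds have divergence at most $C$. By the Bretagnolle–Huber inequality, the two probabilities of $J_n\ne i^*$ add up to at least $e^{-C}/2$ (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). Hence, for large $n$,
$$\mathbb P(\boldsymbol\theta\in Q,\ J_n\ne i^*)\ge c_1/\sqrt n,$$
with $c_1>0$ independent of the policy.

**Changing the leading arm is costly.** If the leading arm has more than four fifths of all pulls both at time $n$ and at time $2n$, then $J_n=J_{2n}$. Lemma S-2(a) therefore gives
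$$\mathbb P(\boldsymbol\theta\in Q,\ J_n\ne J_{2n})\le\frac{\mathrm{BR}_n}{\gamma n}+\frac{\mathrm{BR}_{2n}}{2\gamma n}.$$

**Combining the two.** We claim that, for large $n$,
$$\frac{c_1}{\sqrt n}\le\frac2\gamma\sum_{k\ge0}\frac{\mathrm{BR}_{2^kn}}{2^kn}. \tag{S-7}$$
We may assume that the series converges. Then $\mathrm{BR}_t/t\to0$ along $t=2^kn$. On $Q$, the event $J_t\ne i^*$ forces $\widetilde{\mathcal R}_t\ge t\Delta_{(2)}/2$, and $\Delta_{(2)}>0$ almost surely. So its probability tends to $0$ along this sequence. A union bound over the doublings proves (S-7).

If $\mathrm{BR}_t\le a\sqrt t$ for all large $t$, then (S-7) gives $a\ge c_0:=c_1\gamma(1-2^{-1/2})/2$. ∎

## S-5 Proof of Theorem 3

### S-5.1 The upper bound

Put $F(x)=x+\sum_{i\ne j}c_{ij}\mathbb 1\{|u_i-u_j|\le x\}$, evaluated at the true parameter. It is nondecreasing in $x$, and $\mathbb EF(x)\le Cx$ by Lemma S-1.

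Let $\Xi_s=\max_k\sup_{r\ge s}|\hat\theta_{k,r}-\theta_k|$. Sample means form a reverse martingale, so Doob's inequality gives $\mathbb P(\Xi_s>x\mid\boldsymbol\theta)\le C/(s^2x^4)$. Put $x_s=n^{1/4}s^{-3/4}$. Splitting the range of $\Xi_s$ dyadically, for any fixed $C'$,
$$\mathbb E\big[F(C'\Xi_s)\mathbb 1\{\Xi_s>x_s/2\}\big]\le\frac C{s^2x_s^3}=Cs^{1/4}n^{-3/4}. \tag{S-8}$$

**One round.** Let $\boldsymbol\theta'$ be the posterior sample, $i$ the arm played and $j$ the best arm. By (1), the pseudo-regret is at most the sum over rounds of
$$g(\boldsymbol\theta,\boldsymbol\theta')=(\Delta_i+c_{ij})\mathbb 1\{i\ne j\}.$$
Given the history, $\boldsymbol\theta$ and $\boldsymbol\theta'$ are i.i.d., and exchanging them exchanges $i$ and $j$. Let $T_i,T_j$ be the counts before this round, and put $\bar g=g(\boldsymbol\theta,\boldsymbol\theta')+g(\boldsymbol\theta',\boldsymbol\theta)$. Then
$$\mathbb Eg\le\mathbb E[\bar g\,\mathbb 1\{T_i\le T_j\}].$$
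Rounds with $T_i=0$ contribute at most $C$ in total, so assume $s:=\min(T_i,T_j)\ge1$.

Put $e=\max_{k\in\{i,j\}}|\hat\theta_{k,T_k}-\theta_k|$, so that $e\le\Xi_s$. Define $e'$ in the same way from $\boldsymbol\theta'$. On arms $i$ and $j$, the two parameters differ by at most $2\max(e,e')$. If $i\neq j$, they also rank these two arms in opposite orders. By Lipschitz continuity,
$$\bar g\le F\big(C'\max(e,e')\big).$$

*Rounds with $e'\le\max(e,x_s)$.* Here $s$ is the count of the arm played, so each pair $(i,s)$ occurs at most once. By (S-8), these rounds contribute at most
$$K\sum_{s\le n}\mathbb EF\big(C'\max(\Xi_s,x_s)\big)\le C\sum_{s\le n}\big(x_s+s^{1/4}n^{-3/4}\big)\le C\sqrt n .$$

*Rounds with $e'>\max(e,x_s)$.* Drop the condition $T_i\le T_j$, and exchange $\boldsymbol\theta$ and $\boldsymbol\theta'$. This leaves $\bar g$ and $s$ unchanged and turns the event into $e>\max(e',x_s)$. On that event, $\bar g\le F(C'\Xi_s)$ and $\Xi_s>x_s$. Round $s$ down to a power of two and apply (S-8). Each round contributes at most
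$$\sum_{2^k\le n}C\,2^{k/4}n^{-3/4}\le Cn^{-1/2}.$$
Adding the two cases gives $\mathrm{BR}_n(\mathrm{TS})\le C\sqrt n$.

### S-5.2 The lower bound

Let $B(q)>0$. By convexity of $U$, one more round increases $nU(\sum_iT_i\nu_{\theta_i}/n)$ by at most $\max_iu_i$. Hence $\mathrm{BR}_n(\mathrm{TS})$ is nondecreasing in $n$.

By the upper bound, there is a fixed $k_0$ such that the terms with $k>k_0$ contribute at most $c_1/(2\sqrt n)$ to the right side of (S-7). The remaining terms contribute at most $4\,\mathrm{BR}_{2^{k_0}n}/(\gamma n)$. Thus
$$\mathrm{BR}_{2^{k_0}n}(\mathrm{TS})\ge c_1\gamma\sqrt n/8$$
for all large $n$. Monotonicity extends this bound, with a smaller constant, to all large horizons. ∎
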